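# Sharp limits for combined Schwarz preconditioning of nonsymmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be coercive and bounded with respect to a symmetric positive definite (s.p.d.) matrix $A_0$, with constants whose ratio is at most $K=1/\cos\theta>1$. Let $B$ be an additive Schwarz preconditioner of $A$, and let $\kappa\ge2$ bound the condition number of the same Schwarz method for $A_0$. We study the worst case, over all such matrices and decompositions, of methods that form linear combinations of preconditioned vectors. For fixed $K$, GMRES with the preconditioner $Z=BA_0^{-1}B^T$ of Ayuso de Dios, Barker and Vassilevski needs, asymptotically, of order $\kappa^{\pi/(\pi-\theta)}$ steps per digit. Combining $B^{-1}$ with $Z^{-1}$ can lower this exponent if and only if $K<2$. Combining $B^{-1}$ with $B^{-T}$ gives at best half the exponent, which their mean already attains. If $A^T$ and $A_0$ may also be applied, the optimal asymptotic convergence factor is exactly $(\Lambda-1)/(\Lambda+1)$ with $\Lambda=K(K+\sqrt{K^2-1})\sqrt\kappa$. An explicit four-step recurrence attains it.

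## 1. Introduction

The cost of solving a large discretized problem depends mostly on the preconditioner and on the iteration that uses it. For s.p.d. systems this dependence is well understood. A preconditioner with condition number $\kappa$ gives a cost of order $\sqrt\kappa$ conjugate gradient steps per digit, and no Krylov method does better in the worst case. For nonsymmetric systems, the same local solves can be assembled into several different preconditioners, and it is much less clear what can be achieved with them.

Ayuso de Dios, Barker and Vassilevski [1] considered a nonsymmetric matrix $A$ that is coercive and bounded relative to an s.p.d. matrix $A_0$. From its additive Schwarz preconditioner $B$ they built two s.p.d. preconditioners, $Z=BA_0^{-1}B^T$ and $W=2(B^{-1}+B^{-T})^{-1}$, to which the theory of [6] applies. They then proposed to choose the best combination of $B^{-1}$ and $Z^{-1}$, or of $B^{-1}$ and $B^{-T}$, at every step. Their guarantees for the combined methods are those of $Z$ and $W$ alone. They left open the tuning of these methods and their comparison with multipreconditioned GMRES.

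Here we ask how far those guarantees can be improved under the same hypotheses. Let $K=1/\cos\theta>1$ bound the ratio of the boundedness and coercivity constants, and let $\kappa\ge2$ bound the condition number of the Schwarz method for $A_0$. Exponents of $\kappa$ always refer to fixed $K$.

In a first stage we show that the worst-case exponent for $Z$ is $\pi/(\pi-\theta)$. For $K\ge2$ we construct problems on which no use of $B^{-1}$ and $Z^{-1}$ together has a smaller exponent. This covers complete multipreconditioned GMRES, which may keep exponentially many directions. The threshold $K=2$ is exact. Below it the exponent does drop, though it stays above $1/2$; we do not determine its value there. For $B^{-1}$ and $B^{-T}$ the best exponent is $\pi/(2\pi-2\theta)$ for every $K>1$.

In a second stage we let a method apply $B^{-1}$, $B^{-T}$, $A$, $A^T$ and $A_0$ separately. The exponent then falls to $1/2$. We find the optimal asymptotic convergence factor in closed form, together with an iteration that attains it.

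The lower bounds concern methods whose iterates are linear combinations of operator outputs, with arbitrary coefficients. The examples are real matrices with exact local and coarse solves. They are algebraic, their size grows with the number of steps, and we make no claim that a particular discretization behaves as badly.

Several earlier results are related to ours. Upper bounds for GMRES with one s.p.d. preconditioner are developed in [14, 15]. Ours follow from Beckermann's theorem [2] and the classical behavior of a Green function at a corner. The lower bounds for variable preconditioning in [8, 9] let an adversary change the preconditioner at each step. The matrix-vector lower bounds in [4], and the angle-dependent ones in [3], concern products with one matrix or with its transpose. In our setting there are two fixed preconditioners, both determined by $A$ and the decomposition, and one example has to defeat both. The argument of Lemma 3.2 is a Hardy space version of the familiar tridiagonal lower bound [11]. The recurrence of Section 4.3 follows the tradition of designing multistep methods through generating functions and frequency-domain positivity [10, 12].

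The paper is organized as follows. Section 2 defines the problems and the methods. Section 3 gives the construction behind all the lower bounds and treats $Z$ and $W$. Section 4 deals with the combined preconditioners and the optimal recurrence. Section 5 compares the strategies.

## 2. Problem formulation and basic notation

We consider $A\mathbf x=\mathbf b$ with $A\in\mathbb R^{n\times n}$ and initial guess zero. We use the hypothesis of [1].

**Assumption (H0).** *The matrix $A_0$ is s.p.d., and there are $c_0,c_1>0$ such that, for all real $\mathbf v,\mathbf w$,*
$$\mathbf v^TA\mathbf v\ge c_0\|\mathbf v\|_{A_0}^2,\qquad \mathbf w^TA\mathbf v\le c_1\|\mathbf v\|_{A_0}\|\mathbf w\|_{A_0}.$$

Let $I_1,\dots,I_{N_s}$ be the extensions by zero from the subdomain index sets, and let $I_0$ be a coarse interpolation matrix of full column rank. Set
$$B^{-1}=\sum_{k=0}^{N_s}I_k(I_k^TAI_k)^{-1}I_k^T,\qquad B_0^{-1}=\sum_{k=0}^{N_s}I_k(I_k^TA_0I_k)^{-1}I_k^T,$$
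$$Z^{-1}=B^{-T}A_0B^{-1},\qquad W^{-1}=\tfrac12(B^{-1}+B^{-T}).$$
We assume $\gamma_0B_0\le A_0\le\gamma_1B_0$ in the sense of quadratic forms, with $\gamma_0>0$.

Throughout, $K>1$ and $\kappa\ge2$. The class $\mathcal C(K,\kappa)$ consists of all such problems, of any size, with $c_1/c_0\le K$, $\gamma_1/\gamma_0\le\kappa$ and $\mathbf b\ne0$. By scaling $A_0$ and relaxing the constants, we may take $c_0=1$, $c_1=K$ and $\gamma_1/\gamma_0=\kappa$. We write
$$\theta=\arccos\frac1K,\qquad \nu=\frac{\pi}{\pi-\theta},\qquad \delta=\frac1{K^2\kappa},\qquad q(y)=\frac{y-1}{y+1}.$$
For complex $\mathbf v\neq0$, the quotient $\mathbf v^*A\mathbf v/\mathbf v^*A_0\mathbf v$ lies in the convex set
$$\Omega=\{a\in\mathbb C:\ \operatorname{Re}a\ge1,\ |a|\le K\},$$
which is contained in the sector $|\arg a|\le\theta$.

By [1, Lemma 3.1 and the discussion after it], the pair $(B^{-1},B_0^{-1})$ satisfies (H0) with constants $(c_0/c_1^2,\,1/c_0)$. Hence
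$$\mathbf r^TB^{-1}\mathbf r\ge\delta\gamma_1\|\mathbf r\|_{A_0^{-1}}^2,\qquad \|B^{-1}\mathbf r\|_{A_0}\le\gamma_1\|\mathbf r\|_{A_0^{-1}}.\tag{2.1}$$
The first inequality implies $\|B^{-1}\mathbf r\|_{A_0}\ge\delta\gamma_1\|\mathbf r\|_{A_0^{-1}}$. Since $\mathbf r^TZ^{-1}\mathbf r=\|B^{-1}\mathbf r\|_{A_0}^2$, we obtain
$$\delta\,\gamma_1W\le A_0\le\gamma_1W,\qquad \delta^2\,\gamma_1^2Z\le A_0\le\gamma_1^2Z.\tag{2.2}$$

We now describe the methods. Let $\mathcal P\subset\{B^{-1},B^{-T},W^{-1},Z^{-1}\}$ and $\mathcal M\subset\{A,A^T,A_0\}$, with $A\in\mathcal M$. Starting from $R_0=\operatorname{span}\{\mathbf b\}$, define the nested spaces
$$X_m=\sum_{P\in\mathcal P}PR_{m-1},\qquad R_m=R_0+\sum_{M\in\mathcal M}MX_m.$$
Thus one step may apply every available preconditioner to every vector of $R_{m-1}$. The best possible reduction of the residual, in the worst case, is
$$E_m(\mathcal P;\mathcal M)=\sup_{\mathcal C(K,\kappa)}\ \min_{\mathbf x\in X_m}\frac{\|\mathbf b-A\mathbf x\|_{A_0^{-1}}}{\|\mathbf b\|_{A_0^{-1}}}.$$
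We omit $\mathcal M$ when $\mathcal M=\{A\}$. In that case $X_m$ contains the iterate produced in $m$ preconditioning steps by each of the following methods, when its preconditioners are taken from $\mathcal P$:

- the combined methods of [1, Section 4], including the modified method;
- flexible GMRES [13];
- selective or complete multipreconditioned GMRES [7].

This holds with or without restarts, and whichever norm is minimized.

The asymptotic number of steps per reduction by the factor $e$ is the number $\mathcal N(\mathcal P;\mathcal M)$ defined by
$$e^{-1/\mathcal N}=\limsup_{m\to\infty}E_m^{1/m}.$$
If $E_m\ge q(y)^m$ for all $m$, then $\mathcal N\ge(y-1)/2$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $K$.

The quotient defining $E_m$ is unchanged by a change of basis
$$A\to T^TAT,\qquad A_0\to T^TA_0T,\qquad I_k\to T^{-1}I_k,\qquad \mathbf b\to T^T\mathbf b.\tag{2.3}$$
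Indeed, every $P\in\mathcal P$ becomes $T^{-1}PT^{-T}$, and $X_m$ becomes $T^{-1}X_m$. The constants $c_i$ and $\gamma_i$ are also unchanged.

## 3. An abstract lower bound

We begin with two lemmas. The first shows that the actions of $A$ and $B^{-1}$ on a subspace can be prescribed almost independently. The second turns an analytic property of these actions into a lower bound.

Call a pair $(a,c)$ of continuous functions on the unit circle *admissible* if $a$ takes values in $\Omega$ and
$$c(z)=\frac{\gamma(z)}2\left(\frac1{d_1(z)}+\frac1{d_2(z)}\right),\tag{3.1}$$
where $\gamma(z)\in[2/\kappa,2]$ and $d_1,d_2$ take values in a compact subset of the interior of $\Omega$.

**Lemma 3.1.** *Let $(a,c)$ be admissible, and let $z_1,\dots,z_N$ lie on the unit circle. There are matrices and a decomposition of the class $\mathcal C(K,\kappa)$ with the following property. In a suitable basis $A_0=I$, and there is a subspace $\mathbb C^N\cong\mathbb R^{2N}$ on which $A$, $A^T$, $B^{-1}$ and $B^{-T}$ act as multiplication by the values of $a$, $\bar a$, $c$ and $\bar c$ at these points. The subdomains are disjoint, and their number does not depend on $N$.*

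*Proof.* Fix an integer $L\ge2$. At a point $z$, put
$$\epsilon=\frac{\gamma}{2L}\le\frac1L,\qquad d_j'=\frac{d_j-\epsilon a}{1-\epsilon}\quad(j=1,2).$$
Since $|d_j'-d_j|\le2K/(L-1)$, we can choose $L$ so that $d_j'\in\Omega$ at every $z$.

Consider the orthogonal sum $\mathbb C\mathbf e\oplus V_1\oplus V_2$, where $\mathbf e$ is a unit vector and $\dim V_j=L-1$. Let $\Pi_j$ be the orthogonal projector onto $V_j$. Define
$$A_0=I,\qquad A=a\,\mathbf e\mathbf e^*+d_1'\Pi_1+d_2'\Pi_2.$$
This matrix is normal with spectrum in $\Omega$, so (H0) holds with constants $(1,K)$.

Let $\mathbf f_{j1},\dots,\mathbf f_{jL}\in V_j$ be the unit vertices of a regular simplex, so that
$$\sum_k\mathbf f_{jk}=0,\qquad \sum_k\mathbf f_{jk}\mathbf f_{jk}^*=\frac L{L-1}\Pi_j.$$
As Schwarz subspaces take the $2L$ lines spanned by the unit vectors
$$\mathbf v_{jk}=\sqrt\epsilon\,\mathbf e+\sqrt{1-\epsilon}\,\mathbf f_{jk}.$$
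Then $\mathbf v_{jk}^*A\mathbf v_{jk}=d_j$, and
$$\sum_k\mathbf v_{jk}\mathbf v_{jk}^*=\frac\gamma2\,\mathbf e\mathbf e^*+\chi\Pi_j,\qquad \chi=\frac{(1-\epsilon)L}{L-1}\in[1,2].$$
Consequently
$$B_0^{-1}=\gamma\,\mathbf e\mathbf e^*+\chi(\Pi_1+\Pi_2),\qquad B^{-1}=c\,\mathbf e\mathbf e^*+\frac{\chi}{d_1}\Pi_1+\frac{\chi}{d_2}\Pi_2.$$
As $\kappa\ge2$, the spectrum of $B_0^{-1}$ lies in $[2/\kappa,2]$.

Take the direct sum of these constructions over $z_1,\dots,z_N$, and join the lines with the same index $(j,k)$ into one subspace. Regard the complex space as a real one, so that adjoints become transposes. The $N$ copies of $\mathbb C\mathbf e$ form the required subspace.

Finally, the $2L-1$ vectors $\mathbf v_{jk}$ with $(j,k)\ne(2,L)$ are a basis of $\mathbb C\mathbf e\oplus V_1\oplus V_2$. After the corresponding change of basis (2.3), their subspaces are given by $2L-1$ disjoint index sets. The remaining subspace is the coarse space. ∎

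We call $a,\bar a,1,c,\bar c,\operatorname{Re}c,|c|^2$ the *symbols* of $A,A^T,A_0,B^{-1},B^{-T},W^{-1},Z^{-1}$, respectively. We write $[MP]$ for the product of the symbols of $M$ and $P$. Let $\mathcal A$ be the algebra of functions on the circle that have a continuous extension to the closed unit disc, analytic in its interior.

**Lemma 3.2.** *Let $(a,c)$ be admissible, let $0<r<1$, and let $\ell\ge1$ be an integer. Suppose that $z^\ell[MP]\in\mathcal A$ for all $M\in\mathcal M$ and $P\in\mathcal P$, and that the extension of each $z^\ell[AP]$ vanishes at $r$. Then*
$$E_m(\mathcal P;\mathcal M)\ge r^{\ell m}\qquad\text{for all }m\ge1.$$

*Proof.* Let $\|\cdot\|_2$ be the $L^2$ norm for normalized arc length. Put $f_0=\sqrt{1-r^2}/(1-rz)$, so that $\|f_0\|_2=1$. Let $\mathcal F_m$ be the complex span of the products of $f_0$ with at most $m$ factors of the form $[MP]$. It is a finite dimensional space of continuous functions, and $z^{\ell m}\mathcal F_m\subset\mathcal A$.

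Apply Lemma 3.1 at the $N$th roots of unity, and let $\mathbf b$ be the vector of samples of $f_0$. By induction, every vector of $R_m$ consists of the samples of a function in $\mathcal F_m$. For $\mathbf x\in X_m$, the residual $\mathbf b-A\mathbf x$ therefore consists of the samples of some
$$f=f_0-\sum_{P\in\mathcal P}[AP]f_P\in\mathcal F_m,\qquad f_P\in\mathcal F_{m-1}.$$
The function $h=z^{\ell m}f$ belongs to $\mathcal A$, and
$$h(r)=r^{\ell m}f_0(r)=\frac{r^{\ell m}}{\sqrt{1-r^2}}.$$
The Cauchy–Schwarz inequality for its Taylor series gives $|h(r)|\le\|h\|_2/\sqrt{1-r^2}$. Hence $\|f\|_2=\|h\|_2\ge r^{\ell m}$.

As $N\to\infty$, the normalized discrete Gram matrix of a fixed basis of $\mathcal F_m$ converges to its $L^2$ Gram matrix. The ratio of the discrete norm to $\|\cdot\|_2$ thus tends to $1$, uniformly on $\mathcal F_m\setminus\{0\}$. Letting $N\to\infty$ proves the claim. ∎

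### 3.1. A family of symbols

All our lower bounds on exponents come from one family. Put $p=1/\nu=1-\theta/\pi$. Given $\sigma>0$ and a real $\tau$, let
$$r=q(\kappa^{1/\sigma}),\qquad g(z)=1-rz,\qquad \varphi=\arg g.$$
On the circle, $|\varphi|\le\arcsin r<\pi/2$. Define
$$a=Ke^{-2i(1-p)\varphi},\qquad c=c_*|g|^\sigma e^{i\tau\varphi}.\tag{3.2}$$
For a suitable constant $c_*>0$, this pair is admissible whenever
$$|\tau|\le2(1-p).\tag{3.3}$$

To verify this, note that $2(1-p)=2\theta/\pi$. Hence $a\in\Omega$ and $\max|\tau\varphi|<\theta$. If $K'<K$ is close enough to $K$, the functions $d_1=d_2=K'e^{-i\tau\varphi}$ stay in a compact subset of the interior of $\Omega$. The function $\gamma=2(|g|/(1+r))^\sigma$ has range $[2/\kappa,2]$. With these choices, (3.1) gives (3.2).

We shall also use the functions
$$h_\alpha=|g|^\alpha e^{i(\alpha-2)\varphi}=\bar g\,g^{\alpha-1}.$$
On the circle $\bar g=1-r/z$, so
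$$zh_\alpha=(z-r)(1-rz)^{\alpha-1}\in\mathcal A,\tag{3.4}$$
and this extension vanishes at $r$ for every real $\alpha$.

### 3.2. The s.p.d. preconditioners $Z$ and $W$

For the upper bounds we need some potential theory. Let $\Sigma$ be a compact Jordan region with $0\notin\Sigma$. Let $G_\Sigma$ be the Green function of its complement, with pole at infinity. We use two known facts.

**(F1)** If $\Sigma$ is convex and contains the numerical range of a matrix, then $m$ steps of GMRES for that matrix give a relative residual of at most $3e^{-mG_\Sigma(0)}$ [2].

**(F2)** The $m$th root of $\min\{\max_\Sigma|f|:\deg f\le m,\ f(0)=1\}$ tends to $e^{-G_\Sigma(0)}$; see [5].

**Lemma 3.3.** *If $\Sigma\subset\{\varepsilon\le|\lambda|\le1,\ |\arg\lambda|\le\psi\}$ with $\varepsilon>0$ and $0<\psi<\pi$, then*
$$G_\Sigma(0)\ge\tfrac13(\varepsilon/6)^\mu,\qquad \mu=\frac{\pi}{2\pi-2\psi}.$$

*Proof.* The function $U(\zeta)=G_\Sigma(-\zeta^{1/\mu})$ is positive and harmonic for $\operatorname{Re}\zeta>0$. Harnack's inequality in the half-plane gives $U(\zeta_1)\ge(\zeta_1/\zeta_2)U(\zeta_2)$ for $0<\zeta_1<\zeta_2$. Since $\Sigma$ lies in the closed unit disc, $G_\Sigma(-e)\ge1$. Therefore
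$$G_\Sigma(-\varepsilon/2)\ge\big(\varepsilon/(2e)\big)^\mu\ge(\varepsilon/6)^\mu.$$
Harnack's inequality in the disc $|\lambda|<\varepsilon$ gives $G_\Sigma(0)\ge G_\Sigma(-\varepsilon/2)/3$. ∎

**Theorem 3.1.** *For all $K>1$, $\kappa\ge2$ and $m\ge1$,*
$$q(\kappa^\nu)^m\le E_m(Z^{-1})\le\frac3\delta\exp\left(-\frac m3\Big(\frac{\delta^2}{6K}\Big)^{\nu/2}\right),$$
$$E_m(W^{-1})\le\frac3{\sqrt\delta}\exp\left(-\frac m3\Big(\frac{\delta}{6K}\Big)^{\nu/2}\right).$$
*The upper bounds hold for GMRES in the $Z^{-1}$ and $W^{-1}$ inner products, respectively. In particular, $\mathcal N(Z^{-1})\asymp\kappa^\nu$.*

*Proof.* Let $Y$ be s.p.d. with $\varepsilon Y\le A_0\le Y$. The numerical range of $K^{-1}Y^{-1/2}AY^{-1/2}$ lies in the convex set
$$\Sigma=\{|\lambda|\le1,\ |\arg\lambda|\le\theta,\ \operatorname{Re}\lambda\ge\varepsilon/K\}.$$
By (F1) and Lemma 3.3, the relative GMRES residual in the $Y^{-1}$ norm is at most $3\exp\big(-\frac m3(\varepsilon/(6K))^{\nu/2}\big)$. Passing to the $A_0^{-1}$ norm costs a factor $\varepsilon^{-1/2}$. The two upper bounds now follow from (2.2).

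For the lower bound take $(\sigma,\tau)=(p,0)$ in (3.2), so that $r=q(\kappa^\nu)$. Then $[AZ^{-1}]=a|c|^2$ is a multiple of $h_{2p}$. By (3.4), Lemma 3.2 applies with $\ell=1$. ∎

For comparison, [1, Theorem 3.1] gives $O((\alpha_1/\alpha_0)^2)$ steps per digit, where $\alpha_0,\alpha_1$ are the (H0) constants of $(A,Z)$. The ratio printed there is linear in $\kappa$, but the bounds for $\|X\mathbf v\|^2$ in its proof should carry $\beta_0^2$ and $\beta_1^2$. The square is unavoidable, since $Z^{-1}A=(B^{-1}A)^2$ when $A=A_0$. That argument thus yields $O(\kappa^4)$ steps, whereas the true exponent $\nu$ lies strictly between $1$ and $2$.

## 4. Combined preconditioners

### 4.1. Combining $B^{-1}$ and $Z^{-1}$

The symbol of $Z^{-1}$ does not depend on the phase of $c$. We use this freedom to make $[AB^{-1}]$ and $[AZ^{-1}]$ vanish at the same point of the disc.

**Theorem 4.1.** *Let $\kappa\ge2$.*

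*(a) If $K\ge2$, then $E_m(B^{-1},Z^{-1})\ge q(\kappa^\nu)^m$ for all $m\ge1$. Hence*
$$\mathcal N(B^{-1},Z^{-1})\asymp\mathcal N(Z^{-1})\asymp\kappa^\nu.$$

*(b) If $1<K<2$, there is $\nu'<\nu$, depending only on $K$, such that*
$$\kappa^{\pi/(2\pi-\theta)}\lesssim\mathcal N(B^{-1},Z^{-1})\lesssim\kappa^{\nu'}.$$

*Proof.* (a) Take $(\sigma,\tau)=(p,-p)$ in (3.2). Condition (3.3) reads $p\le2/3$, which is equivalent to $\theta\ge\pi/3$, that is, to $K\ge2$. We have
$$[AB^{-1}]=Kc_*|g|^pe^{i(p-2)\varphi}=Kc_*h_p,\qquad [AZ^{-1}]=Kc_*^2h_{2p}.$$
By (3.4), Lemma 3.2 applies with $\ell=1$ and $r=q(\kappa^\nu)$. The upper bound follows from Theorem 3.1.

(b) For the lower bound take $(\sigma,\tau)=(1+p,\,1-p)$, which satisfies (3.3). Then
$$[AB^{-1}]=Kc_*h_{1+p},\qquad [AZ^{-1}]=Kc_*^2\,h_{1+p}^2.$$
Lemma 3.2 with $\ell=2$ gives $E_m\ge q(\kappa^{1/(1+p)})^{2m}$, and $1/(1+p)=\pi/(2\pi-\theta)$.

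For the upper bound we use the standard sector argument for a product of two matrices (cf. [17]). Since $\theta<\pi/3$, we can fix $\psi$ with $2\theta<\psi<(\pi+\theta)/2$. Then $\nu'=\pi/(2\pi-2\psi)<\nu$.

By (2.3) we may assume $A_0=I$. By (2.1), the matrix $T=AB^{-1}/(K\gamma_1)$ satisfies $\|T\|\le1$ and $\|T^{-1}\|\le K/\delta$. For a complex unit vector $\mathbf v$,
$$\mathbf v^*A^{-1}(\lambda I-T)\mathbf v=\lambda\,\mathbf v^*A^{-1}\mathbf v-\frac{\mathbf v^*B^{-1}\mathbf v}{K\gamma_1}.$$
Both quadratic forms on the right lie in the sector $|\arg\cdot|\le\theta$, because restriction, inversion and summation preserve this property. Moreover $\|A^{-1}\|\le1$ and $\operatorname{Re}\mathbf v^*A^{-1}\mathbf v\ge\|A^{-1}\mathbf v\|^2\ge K^{-2}$. It follows that
$$\|(\lambda I-T)\mathbf v\|\ge K^{-2}|\lambda|\sin(\psi-2\theta)\qquad\text{if }|\arg\lambda|\ge\psi.$$
Neumann series bound the resolvent for $|\lambda|\le\delta/(2K)$ and for $|\lambda|\ge2$. The spectrum of $T$ thus lies in the interior of
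$$\Sigma=\{\delta/(2K)\le|\lambda|\le2,\ |\arg\lambda|\le\psi\}.$$
Cauchy's formula gives $\|f(T)\|\le C\max_\Sigma|f|$ for every polynomial $f$, with $C$ depending only on $K$ and $\kappa$.

The polynomials in (F2) can be taken real, since $\Sigma$ is symmetric about the real axis. For such a polynomial, $f(T)\mathbf b$ is the residual of a vector in $X_m$. Hence $\mathcal N\le1/G_\Sigma(0)$. Lemma 3.3, applied to $\Sigma/2$, gives $\mathcal N\lesssim\kappa^{\nu'}$. ∎

When $K>2$, three subdomains and a coarse space already produce the exponent in (a). Indeed, (3.3) is then strict, so $d_1,d_2$ can be kept in a compact subset of the interior of $\Omega$ that does not depend on $r$. Replace $\kappa$ by $\omega\kappa$ in the definition of $r$, and multiply $\gamma$ by $\omega$, for a small $\omega=\omega(K)>0$ and $\kappa>1/\omega$. Then $\epsilon$ is small enough for the proof of Lemma 3.1 to work with $L=2$.

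### 4.2. Combining $B^{-1}$ and $B^{-T}$

For the second combination of [1] there is no threshold.

**Theorem 4.2.** *For all $K>1$, $\kappa\ge2$ and $m\ge1$, we have $E_m(B^{-1},B^{-T})\ge q(\kappa^{\nu/2})^m$. Hence*
$$\mathcal N(B^{-1},B^{-T})\asymp\mathcal N(W^{-1})\asymp\kappa^{\nu/2}.$$

*Proof.* Take $(\sigma,\tau)=(2p,0)$. Then $[AB^{-1}]=[AB^{-T}]=Kc_*h_{2p}$, and Lemma 3.2 applies with $\ell=1$. For the upper bound use $E_m(B^{-1},B^{-T})\le E_m(W^{-1})$ and Theorem 3.1. ∎

### 4.3. A modified iteration with the optimal factor

All the exponents above exceed $1/2$. We now construct an iteration that gives different weights to $A_0$ and to the symmetric and skew-symmetric parts of $A$. Put
$$t=\sqrt{K^2-1},\qquad \beta=K-t=\frac1{K+t},\qquad\text{so that}\quad \beta^2+2t\beta=1.$$
Write $A=A_0+D+S$, where $D=\frac12(A+A^T)-A_0\ge0$ and $S=\frac12(A-A^T)$.

Let $Y$ be s.p.d. with $\varepsilon Y\le A_0\le Y$ and $0<\varepsilon\le1/2$. Set $\xi=\beta\sqrt\varepsilon$ and $\rho=(1-\xi)/(1+\xi)$, and define
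$$F(s)=(s^2-\xi^2)(s^2+\varepsilon)Y+(1-s^2)\Big[(s^2+\xi^2)A_0+\frac\beta t(\varepsilon-s^2)D+2\xi sS\Big],$$
$$Q(z)=(1+\rho z)^4\,F\Big(\frac{1-\rho z}{1+\rho z}\Big)=\sum_{j=0}^4Q_jz^j.$$
The points $z=0$ and $z=1$ correspond to $s=1$ and $s=\xi$. Since $(\beta/t)(\varepsilon-\xi^2)=2\xi^2$, we find
$$Q_0=(1-\xi^2)(1+\varepsilon)Y,\qquad Q(1)=\lambda A,\qquad \lambda=2\xi^2(1-\xi^2)(1+\rho)^4.$$
The iteration is
$$\sum_{j=0}^4Q_j\mathbf x_{m-j}=\lambda\mathbf b\quad(m\ge1),\qquad \mathbf x_m=0\quad(m\le0).\tag{4.1}$$

Each $Q_j$ is a real linear combination of $Y$, $A_0$, $A$ and $A^T$. After multiplication by $Y^{-1}$, a step therefore needs one application each of $Y^{-1}$, $A_0$, $A$ and $A^T$. It needs no product with $Y$ and no inner products.

**Lemma 4.1.** *For every $\eta\in(\rho,1)$, the iterates (4.1) satisfy*
$$\|\mathbf b-A\mathbf x_m\|_{A_0^{-1}}\le\frac{128K\varepsilon}{(1-\eta)(\eta-\rho)^5}\,\eta^m\,\|\mathbf b\|_{A_0^{-1}}.$$

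*Proof.* Let $\Phi(s)=F(s)/\big(s(s^2+\varepsilon)\big)$. Expanding the coefficients of $Y,A_0,D,S$ in partial fractions, and using $1-\beta^2=2t\beta$, gives
$$\begin{aligned}\Phi(s)={}&s\Big[Y-A_0+\frac\beta tD\Big]+\frac1s\Big[\beta^2(A_0-\varepsilon Y)+\frac\beta tD\Big]-2\xi S\\&+\beta(1+\varepsilon)\Big[\frac{J_+}{s-i\sqrt\varepsilon}+\frac{J_-}{s+i\sqrt\varepsilon}\Big],\end{aligned}\tag{4.2}$$
where $J_\pm=tA_0-D/t\mp iS$.

The Hermitian matrices $J_\pm$ are positive semidefinite. To see this, let $\mathbf v^*A_0\mathbf v=1$ and $\mathbf v^*A\mathbf v=x+iy\in\Omega$. Then
$$\mathbf v^*J_\pm\mathbf v=\frac{K^2-x\pm ty}{t}\ge0,$$
because $x+t|y|\le\sqrt{1+t^2}\,\sqrt{x^2+y^2}\le K^2$.

For $\operatorname{Re}s>0$, every term of (4.2) therefore has a positive semidefinite Hermitian part. Keeping only the contributions of $Y-A_0$ and $A_0-\varepsilon Y$, we obtain
$$\operatorname{Re}\mathbf v^*\Phi(s)\mathbf v\ge\beta^2(1-\varepsilon)\min\{\operatorname{Re}s,\operatorname{Re}s^{-1}\}\,\mathbf v^*Y\mathbf v.$$

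Now let $u=\rho z$ with $|u|<1$, and let $s=(1-u)/(1+u)$. The minimum above is at least $(1-|u|)/2$. Also,
$$Q(z)=(1-u^2)\big[(1-u)^2+\varepsilon(1+u)^2\big]\,\Phi(s).$$
The scalar factor equals $1+\varepsilon$ at $u=0$ and has its four zeros on the unit circle. Its modulus is thus at least $(1-|u|)^4$. Hence $Q(z)$ is invertible for $|z|<1/\rho$. Since $\lambda\le32\beta^2\varepsilon$ and $\varepsilon\le1/2$,
$$\|Y^{1/2}\lambda Q(z)^{-1}Y^{1/2}\|\le\frac{128\,\varepsilon}{(1-\rho|z|)^5}.$$

Write $\lambda Q(z)^{-1}=\sum_{j\ge0}C_jz^j$. Cauchy's estimate on $|z|=1/\eta$ gives
$$\|Y^{1/2}C_jY^{1/2}\|\le\frac{128\,\varepsilon\,\eta^j}{(\eta-\rho)^5}.$$
Taking generating functions in (4.1) shows that $\mathbf x_m=\sum_{j<m}C_j\mathbf b$. On the other hand, $\sum_{j\ge0}C_j=\lambda Q(1)^{-1}=A^{-1}$. The error is therefore $\sum_{j\ge m}C_j\mathbf b$. We conclude by summing the geometric series and using $\|A\mathbf v\|_{A_0^{-1}}\le K\|\mathbf v\|_Y$ and $\|\mathbf b\|_{Y^{-1}}\le\|\mathbf b\|_{A_0^{-1}}$. ∎

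**Theorem 4.3.** *Let $K>1$, $\kappa\ge2$ and $\Lambda=K(K+\sqrt{K^2-1})\sqrt\kappa$. Then $E_m=E_m(B^{-1},B^{-T};A,A^T,A_0)$ satisfies*
$$E_m\ge\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^m\quad\text{for all }m\ge1,\qquad \lim_{m\to\infty}E_m^{1/m}=\frac{\Lambda-1}{\Lambda+1}.$$
*This asymptotic factor is attained by (4.1) with $Y=\gamma_1W$ and $\varepsilon=\delta$. The scalar coefficients of that iteration depend only on $K$, $\gamma_0$ and $\gamma_1$.*

*Proof.* By (2.2), Lemma 4.1 applies with this choice of $Y$ and $\varepsilon$. Here $\xi=1/\Lambda$, so $\rho=q(\Lambda)$. By induction, $\mathbf x_m\in X_m$. Letting $\eta\downarrow\rho$ gives $\limsup E_m^{1/m}\le q(\Lambda)$.

For the lower bound fix $\varepsilon\in(\delta,1)$. For $z=e^{i\vartheta}$ put
$$w=\varepsilon\cos^2\frac\vartheta2+\sin^2\frac\vartheta2\in[\varepsilon,1],\qquad a=1+\frac{it\sqrt\varepsilon\,\sin\vartheta}{w},\qquad c=2\omega w,$$
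where $\delta/\varepsilon<\omega<1$. Since $w\ge\sqrt\varepsilon\,|\sin\vartheta|$, we have $|\operatorname{Im}a|\le t$, and so $a\in\Omega$.

We check that $c$ has the form (3.1). Its range is a compact subinterval of $(2\delta,2)$. In the interior of $\Omega$, the function $\operatorname{Re}(1/d)$ comes arbitrarily close to $K^{-2}$ and to $1$. We can therefore choose interior points $d',d''$ with
$$\frac2\kappa\operatorname{Re}\frac1{d'}\le\min c,\qquad 2\operatorname{Re}\frac1{d''}\ge\max c.$$
By the intermediate value theorem, each value of $c$ equals $\gamma\operatorname{Re}(1/d)$ for some $\gamma\in[2/\kappa,2]$ and some $d$ on the segment $[d',d'']$. This is (3.1) with $d_1=d$ and $d_2=\bar d$.

The symbols $[MP]$ are multiples of $w$, $wa$ and $w\bar a$, which are trigonometric polynomials of degree one. Furthermore,
$$4z\,wa=\varepsilon(1+z)^2-(1-z)^2-2t\sqrt\varepsilon\,(1-z^2).$$
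At $r=(1-\beta\sqrt\varepsilon)/(1+\beta\sqrt\varepsilon)$, the right-hand side equals $(1+r)^2\varepsilon(1-\beta^2-2t\beta)=0$. Lemma 3.2 gives $E_m\ge r^m$. Letting $\varepsilon\downarrow\delta$ completes the proof. ∎

## 5. Comparison of the strategies

The table lists the optimal worst-case exponents of $\kappa$ for fixed $K=1/\cos\theta>1$.

| Preconditioners | Matrix products | Exponent | Value at $K=2$ | Attained by |
|---|---|---|---|---|
| $Z^{-1}$ | $A$ | $\pi/(\pi-\theta)$ | $3/2$ | GMRES with $Z$ |
| $B^{-1},Z^{-1}$, for $K\ge2$ | $A$ | $\pi/(\pi-\theta)$ | $3/2$ | GMRES with $Z$ |
| $B^{-1},B^{-T}$ | $A$ | $\pi/(2\pi-2\theta)$ | $3/4$ | GMRES with $W$ |
| $B^{-1},B^{-T}$ | $A,A^T,A_0$ | $1/2$ | $1/2$ | iteration (4.1) |

Each method in the last column applies $B^{-1}$ and $B^{-T}$ once per step, so all of them spend the same work on local solves. For $K\ge2$, no choice of coefficients and no enlargement of the search space within $X_m$ improves the exponent of the first combined method of [1] beyond that of $Z$. An improvement requires further hypotheses on the problem, or a different use of the factors of $Z^{-1}$.

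Lemma 4.1 also applies to the symmetric Schwarz preconditioner, with $Y=\gamma_1B_0$ and $\varepsilon=1/\kappa$. It then gives the factor $q\big((K+t)\sqrt\kappa\big)=q(\Lambda/K)$. This expression reduces to the Chebyshev factor at $K=1$. At $\kappa=1$ it reduces to the classical factor $\sqrt{(K-1)/(K+1)}$ for exact solves with the symmetric part [16]. Comparing it with Theorem 4.3, the best use of the assembled operators $B^{-1}$ and $B^{-T}$ needs, in the worst case and as $\kappa\to\infty$, at least $K$ times as many steps as (4.1) with $B_0$.

The exact exponent for $B^{-1}$ and $Z^{-1}$ when $1<K<2$ remains open.
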